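# How Many Value-Function Calls Does Depth-Limited Solving Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A depth-limited solver for a zero-sum imperfect-information game repeatedly calls a value function, and each call evaluates one public state at one pair of ranges. We determine how many calls are needed. Suppose the trunk ends in $M$ public states that contain $W$ information sets in total. Then $O(W\log(W/\varepsilon))$ calls suffice for exploitability $\varepsilon$, whatever the trunk. For small $\varepsilon$ this is optimal, even among randomized algorithms. An error of $\delta$ in the value function adds at most $2\delta$ to the exploitability. The same number of calls can be arranged in $\widetilde O(w^2\sqrt M)$ rounds, where $w$ is the largest number of information sets in one of the public states. Conversely, $\Omega(M^{1/3})$ rounds can be necessary even when $w=O(\log M)$. Hence every algorithm that evaluates all leaves in each iteration, as depth-limited CFR does, is suboptimal by a polynomial factor.

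## 1. Introduction

Search in a large game stops at some depth and leaves the rest to a value function. With perfect information, the cost is easy to state: each leaf is evaluated once, and all leaves can be evaluated together. With imperfect information, the value of a leaf depends on the strategies used to reach it, so leaves must be revisited as those strategies change.

Kovařík et al. [1] gave a general theory of such value functions. They showed that a public state together with the players' ranges is the right input, and that counterfactually optimal values enable depth-limited counterfactual regret minimization (DL-CFR). They also observed that a value function can preserve equilibria while being of little use to a solver. This raises a quantitative question. How often must a good value function be consulted? Does the cost of a public state depend only on its own size, or also on the many other states with which it interacts through the trunk?

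We show that a public state costs, on average, a logarithmic number of calls per information set. Achieving this requires choosing which states to evaluate in each round.

### 1.1. Outline and Contributions

**Section 2** defines the model. **Section 3** presents the results summarized in Table 1. Its main idea is to search over the counterfactual values that the two players hope to secure. When these hopes are jointly too optimistic, we can identify, *before making a call*, a public state where they contradict each other. Every call then makes progress. **Section 4** discusses related work and open questions. Longer proofs are in the appendix.

| | Calls | Rounds |
|---|---|---|
| DL-CFR [1, 2] | $M\,\mathrm{poly}(\text{trunk size})/\varepsilon^2$ | $\mathrm{poly}(\text{trunk size})/\varepsilon^2$ |
| Standard cutting planes [3, 4] | $\widetilde O(MW)$ | $\widetilde O(W)$ |
| Theorem 1 | $O(W\log\frac W\varepsilon)$ | $O(w^2\sqrt M\log^2\frac W\varepsilon)$ |
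| Lower bounds (Theorems 2, 3) | $\Omega(W\log\frac W\varepsilon)$ | $\Omega(M^{1/3})$ |

*Table 1: The cost of reaching exploitability $\varepsilon$.*

### 1.2. Novelty of the Results

Section 2 restates known material. Theorems 1 and 3 are, to our knowledge, new. The closest earlier result is the nearly linear call bound of Dong et al. [5] for decomposable convex *minimization*. Theorem 2 adapts a classical argument [6, 7] to games.

## 2. Depth-Limited Games and Value-Function Calls

We use the model of [1]. Consider a finite two-player zero-sum extensive-form game with perfect recall. Payoffs are those of player 1 and lie in $[-1,1]$.

A **trunk** is an initial part of the tree that is closed under public states. Its non-terminal leaves form $M\ge1$ public states $S$. The **width** $w_S\ge2$ counts the information sets (infosets) of both players in $S$. Put $W=\sum_Sw_S$ and $w=\max_Sw_S$.

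We write trunk strategies in sequence form as $x\in X$ and $y\in Y$. Terminal leaves contribute a payoff $x^\top Ay$. The **range** $x_S$ lists player 1's reach probabilities of his infosets in $S$, and $X_S$ is the set of all such ranges. Define $y_S\in Y_S$ likewise.

Let $C_S(I,J)$ be the total chance probability of the histories in $I\cap J$. The entries of $C_Sy_S$ and $C_S^\top x_S$ are counterfactual reach probabilities, and $x_S^\top C_Sy_S$ is the probability of reaching $S$. Thus
$$
C_Sy_S\le\mathbf 1,\qquad C_S^\top x_S\le\mathbf 1,\qquad \sum\nolimits_Sx_S^\top C_Sy_S\le1. \tag{1}
$$

For a strategy profile $\sigma$ below $S$, define $U^\sigma_S$ like $C_S$, but with each history also weighted by its expected payoff under $\sigma$. Let
$$
V_S(x_S,y_S)=\max_{\sigma_1}\min_{\sigma_2}x_S^\top U_S^\sigma y_S,\qquad f(x,y)=x^\top Ay+\sum\nolimits_SV_S(x_S,y_S).
$$
By the minimax theorem, the trunk **exploitability** of [1] equals
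$$
\operatorname{expl}(x,y)=\tfrac12\Big(\max_{x'\in X}f(x',y)-\min_{y'\in Y}f(x,y')\Big).
$$

The counterfactual values of $\sigma$ are $a=U_S^\sigma y_S$ and $b=(U_S^\sigma)^\top x_S$. The profile is **counterfactually optimal** if no change of $\sigma_1$ raises an entry of $a$ and no change of $\sigma_2$ lowers an entry of $b$. Such a profile always exists [1], and we call its values **exact**. The definition immediately gives, for all $x'\in X_S$ and $y'\in Y_S$,
$$
V_S(x',y_S)\le\langle a,x'\rangle,\qquad V_S(x_S,y')\ge\langle b,y'\rangle,\qquad \langle a,x_S\rangle=\langle b,y_S\rangle=V_S(x_S,y_S). \tag{2}
$$
Moreover, $|a|\le C_Sy_S$ and $|b|\le C_S^\top x_S$ entrywise.

**Definition 2.1 (Call).** A **call** to a value function with error $\delta\in[0,1]$ specifies $S$ and ranges $x_S\in X_S$, $y_S\in Y_S$. It returns vectors $\hat a,\hat b$ such that, for some exact values $a,b$,
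$$
|\hat a-a|\le\delta\,C_Sy_S,\qquad|\hat b-b|\le\delta\,C_S^\top x_S .
$$
A **round** is a set of calls submitted together.

In other words, the conditional value of each infoset is wrong by at most $\delta$. Both the errors and the choice among exact values may be adversarial. An algorithm knows the trunk and $\delta$, and learns about the rest of the game only through calls. Throughout, $\varepsilon\in(0,1]$.

## 3. Theory

We first explain how to recognize a useful call (Section 3.1). This gives a simple algorithm with the optimal number of calls (Section 3.2). We then group the calls into few rounds (Section 3.3) and state the lower bounds (Section 3.4).

### 3.1. Promises and Conflicts

**Definition 3.1 (Promise).** A **promise** of player 1 at $S$ is a pair $p=(x_S,b_S)$, where $x_S\in X_S$ and $b_S$ assigns a number in $[-2,2]$ to each infoset of player 2 in $S$. It is **sound** if $\langle b_S,y'\rangle\le V_S(x_S,y')$ for all $y'\in Y_S$. Symmetrically, a promise $q=(y_S,a_S)$ of player 2 is sound if $\langle a_S,x'\rangle\ge V_S(x',y_S)$ for all $x'\in X_S$.

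The **slack** of a pair of promises is
$$
s_S(p,q)=\langle a_S,x_S\rangle-\langle b_S,y_S\rangle+4\delta\,x_S^\top C_Sy_S .
$$
The pair is in **conflict** if its slack is negative.

The slack is bilinear in $(p,q)$ and can be computed without a call. After a call at $(\bar x,\bar y)$, put $a^+=\hat a+\delta C_S\bar y$ and $b^-=\hat b-\delta C_S^\top\bar x$, and record the two **cuts**
$$
\langle a^+,x_S\rangle-\langle b_S,\bar y\rangle\ge0,\qquad \langle a_S,\bar x\rangle-\langle b^-,y_S\rangle\ge0. \tag{3}
$$

**Lemma 3.2 (One call settles a conflict).** Sound promises satisfy all cuts. If two promises are in conflict, a call at their ranges produces a cut violated by one of them.

*Proof.* Let $a,b$ be the exact values behind the answer. Then
$$
a\le a^+\le a+2\delta C_S\bar y,\qquad b-2\delta C_S^\top\bar x\le b^-\le b.
$$
By (2), a sound promise of player 1 satisfies $\langle b_S,\bar y\rangle\le V_S(x_S,\bar y)\le\langle a^+,x_S\rangle$. The case of player 2 is symmetric.

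Also by (2), $\langle a^+,\bar x\rangle-\langle b^-,\bar y\rangle\le4\delta\,\bar x^\top C_S\bar y$. For promises with ranges $\bar x,\bar y$, the two left-hand sides in (3) therefore sum to at most the slack. ∎

If their promises were sound, the players could guarantee, respectively,
$$
\operatorname{Lo}(x,b)=\min_{y'\in Y}\Big(x^\top Ay'+\sum_S\langle b_S,y'_S\rangle\Big),\qquad
\operatorname{Up}(y,a)=\max_{x'\in X}\Big(x'^\top Ay+\sum_S\langle a_S,x'_S\rangle\Big).
$$
The first function is concave and the second is convex.

Let $\mathcal P$ be the polytope of all $(x,b)$ with $x\in X$ and $\|b\|_\infty\le1$ that satisfy the recorded cuts. Define $\mathcal Q$ likewise for player 2. Our **stopping test** is
$$
\max\nolimits_{\mathcal P}\operatorname{Lo}-\min\nolimits_{\mathcal Q}\operatorname{Up}\le4\delta+2\varepsilon . \tag{4}
$$

**Lemma 3.3 (Certificate).** If (4) holds, linear programming yields a trunk profile with exploitability at most $2\delta+\varepsilon$.

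*Proof.* Choose $y^*\in Y$ to minimize
$$
\max_{(x,b)\in\mathcal P}\Big(x^\top Ay^*+\sum\nolimits_S\langle b_S,y^*_S\rangle\Big).
$$
By the minimax theorem, the minimum is $\max_{\mathcal P}\operatorname{Lo}$. For any $x\in X$, let $b_S$ be exact values at $(x_S,y^*_S)$. The resulting promises are sound, so $(x,b)\in\mathcal P$. Hence (2) gives $f(x,y^*)\le\max_{\mathcal P}\operatorname{Lo}$. Symmetrically, we obtain $x^*$ with $f(x^*,y)\ge\min_{\mathcal Q}\operatorname{Up}$ for all $y$. ∎

### 3.2. Solving with Few Calls

Let $\mathcal B\subset\mathbb R^{2W}$ consist of all collections of promises $(p_S,q_S)_S$ whose ranges come from a single trunk profile $(x,y)$. Let $\mathcal K\subset\mathcal B$ consist of those that satisfy all recorded cuts and for which this profile can be chosen so that
$$
\operatorname{Up}(y,a)-\operatorname{Lo}(x,b)\le-4\delta-\varepsilon .
$$
Both sets are polytopes. The set $\mathcal K$ holds the over-optimistic collections that have not yet been refuted. Substituting $x'=x$ and $y'=y$ in the definitions of Up and Lo, and using (1), gives
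$$
\sum\nolimits_Ss_S\le-\varepsilon\quad\text{on }\mathcal K. \tag{5}
$$
So every point of $\mathcal K$ contains a conflict. On the other hand, $\mathcal K$ cannot become very small before we are allowed to stop.

**Lemma 3.4 (Size of the search space).** If (4) fails, then $\mathcal K\supset(1-\kappa)z^\circ+\kappa\mathcal B$ for some $z^\circ\in\mathcal B$, where $\kappa=\varepsilon/(12W)$.

**Proposition 3.5 (Sequential solving).** Exploitability $2\delta+\varepsilon$ can be reached with at most $5W\ln(12W/\varepsilon)$ calls. It can also be reached in polynomial time with $O(W\log(W/\varepsilon))$ calls.

*Proof.* While (4) fails, take the centroid of $\mathcal K$ and settle one of its conflicts. By Lemma 3.2, this cuts off the centroid. By Grünbaum's inequality, at most a fraction $1-1/e$ of the volume survives, measured in the affine hull of $\mathcal B$. If an $n$-th call is made, Lemma 3.4 gives $(1-1/e)^{n-1}\ge\kappa^{2W}$. This proves the first claim. The second is proved in Appendix A.1. ∎

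### 3.3. Solving in Few Rounds

Value networks are usually evaluated in batches, so the number of rounds also matters. Settling all current conflicts at once need not help, since there may be only one. However, (5) shows that a lone conflict must outweigh all the positive slack. We exploit this by giving more weight to states whose slack is large in absolute value.

Let $B_S$ be the set of all pairs of promises at $S$, and let $\lambda_S$ be the uniform probability measure on it. Let $O_S\subset B_S$ be the pairs that satisfy the recorded cuts. We work in the affine hull of $B_S$ and use two concave functions on $O_S$:

- The **entropy** $H_S(m)=\inf_\theta\ln\int_{O_S}e^{\langle\theta,z-m\rangle}\,d\lambda_S(z)$ measures how much room is left around $m$.
- The **scale** $R_S$ is the least concave function on $O_S$ that is at least $\sqrt{|s_S|}$.

Put $\nu=2w$, $\Lambda=\ln(2M^2/\kappa)$ and $\alpha=1/\Lambda$. For $m=(m_S)_S\in\mathcal K$, define
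$$
\phi_S=R_S^{1-2\alpha}e^{\alpha H_S/\nu},\qquad\Phi(m)=\sum_S\phi_S(m_S),\qquad\Psi(m)=\sum_SH_S(m_S)+W\ln\Phi(m).
$$
The first term of $\Psi$ will pay for calls, and the second for rounds.

For an interior point $m_S=(p,q)$, let $\|\cdot\|_{m_S}$ be the norm given by $-\nabla^2H_S(m_S)$, and let
$$
E_S=\big\{(p',q'):\ \|(p'-p,0)\|_{m_S}\le\tfrac14,\ \|(0,q'-q)\|_{m_S}\le\tfrac14\big\}.
$$

**Algorithm.** While (4) fails, find a maximizer $m$ of $\Psi$ on $\mathcal K$. For every $S$ such that $E_S$ contains a conflict, make a call at the ranges of one such conflict, and record the cuts. When (4) holds, apply Lemma 3.3.

**Theorem 1 (Few calls in few rounds).** For every trunk and every value function with error $\delta$, the algorithm reaches exploitability at most $2\delta+\varepsilon$ using
$$
O\big(W\log(W/\varepsilon)\big)\text{ calls in }O\big(w^2\sqrt M\log^2(W/\varepsilon)\big)\text{ rounds.}
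$$
Each round contains at most one call per public state.

### 3.4. Lower Bounds

Both lower bounds hold for exact value functions, even if a call returns the value of every history in the public state. They apply to randomized algorithms that succeed with probability at least $2/3$ for every game with the given trunk and every exact value function.

**Theorem 2 (Calls).** For all $M,d\ge1$, there is a trunk with $M$ leaf public states of width $2d+1$ for which reaching exploitability $\varepsilon\le(48W)^{-2}$ requires $\Omega(W\log(W/\varepsilon))$ calls.

One might hope that narrow public states could all be handled in parallel, so that the number of rounds depends only on $w$ and logarithmic factors. This is false.

**Theorem 3 (Rounds).** Fix an integer $c\ge1$. For infinitely many $M$, there is a trunk of size $\mathrm{poly}(M)$, with $M$ leaf public states of width $O(\log M)$, for which reaching exploitability $M^{-2}$ with at most $M^c$ calls requires $\Omega(M^{1/3})$ rounds. The constants depend only on $c$.

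The construction is a chain of secrets. A public state reveals the next secret only when it is evaluated at a range that encodes the previous one.

**Corollary 3.6 (Full sweeps are suboptimal).** An algorithm that evaluates every leaf public state in each round needs $\Omega(M^{4/3})$ calls on instances where $O(M\log^2M)$ calls suffice.

*Proof.* Apply Theorem 3 with $c=2$, and then Theorem 1. ∎

## 4. Discussion

### 4.1. Related Work

DL-CFR descends from CFR-D [2] and underlies DeepStack [8] and ReBeL [9]. A promise holds the same data as the input to safe re-solving [2, 8]: one player's range and bounds on the opponent's counterfactual values. Our output step is related to multi-valued states [10] and to the optimistic and pessimistic certificates of Zhang and Sandholm [11]. Recent work parallelizes the computation within CFR iterations [12], whereas we count the calls and rounds needed by any algorithm.

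Dong et al. [5] minimize a sum of low-dimensional convex functions with a nearly linear number of subgradient calls; see also [13]. This covers trunks in which only one player acts. A direct application to two players would need a separation oracle for sound promises. That is itself a convex program, costing $\widetilde O(w)$ calls each time. Lemma 3.2 removes this inner loop and also accommodates inexact values. Fomin and Gasnikov [14] avoid accurate inner solves in a different setting, with one low-dimensional block and one smooth, strongly convex block.

Working jointly with primal and dual variables follows the spirit of Fitzpatrick's representation of monotone operators [15] and of greedy projective splitting [16]. The function $-H_S$ is the entropic barrier [17, 18]. The factor $\sqrt M$ is familiar from interior-point methods [19]; Theorem 1 obtains it from black-box values while keeping the optimal number of calls. Known lower bounds for parallel convex optimization [20, 21] hide directions in one high-dimensional function. In Theorem 3, each unknown function has only logarithmically many variables.

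### 4.2. Conclusion

We have shown that high-accuracy depth-limited solving takes $\Theta(W\log(W/\varepsilon))$ value-function calls. Interactions through the trunk do not increase this cost, but they can force polynomially many rounds.

Two questions remain open. For logarithmic width, we place the exponent of $M$ in the number of rounds between $1/3$ and $1/2$ without determining it. We also prove polynomial running time only for the sequential algorithm. The constants in Theorem 1 are large, and we make no claim about practical speed.

## Appendix A. Proofs

### A.1. Lemma 3.4 and Proposition 3.5

*Proof of Lemma 3.4.* Take points of $\mathcal P$ and $\mathcal Q$ with $\operatorname{Up}-\operatorname{Lo}<-4\delta-2\varepsilon$. Lower every entry of $b$ and raise every entry of $a$ by $\eta=\varepsilon/(2W)=6\kappa$. This raises $\operatorname{Up}-\operatorname{Lo}$ by at most $\eta W=\varepsilon/2$. Call the resulting collection $z^\circ$.

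Consider the first cut in (3). Its left-hand side is at least $\eta\|\bar y\|_1$ at $z^\circ$. It is at least $-3\|\bar y\|_1$ on $\mathcal B$, by (1) and $a^+\ge-C_S\bar y$. Since $(1-\kappa)\eta\ge3\kappa$, the cut holds on $(1-\kappa)z^\circ+\kappa\mathcal B$. The second cut is symmetric.

Finally, $\operatorname{Up}-\operatorname{Lo}$ is convex and never exceeds $2+2W$. Mixing the underlying trunk profiles in the same proportions therefore gives, on this set,
$$
\operatorname{Up}-\operatorname{Lo}\le-4\delta-\tfrac32\varepsilon+\kappa\big(4\delta+\tfrac32\varepsilon+2+2W\big)\le-4\delta-\tfrac32\varepsilon+6W\kappa=-4\delta-\varepsilon.\qquad∎
$$

*Proof of the second claim of Proposition 3.5.* Let $n=\dim\mathcal B\le2W$. In polynomial time, we can choose affine coordinates in which $\mathcal B$ contains a unit ball and lies in a ball of radius $R=O(n^{3/2})$ [22].

Vaidya's method [23] proposes points in polynomial time. If each point is cut off by a halfspace, then after $O(n\log(nR/r))$ steps the remaining set contains no ball of radius $r$.

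If a proposed point lies outside $\mathcal K$, separate it by linear programming. Otherwise, separate it with one call, using (5) and Lemma 3.2. All these halfspaces contain the final set $\mathcal K$. Taking $r=\kappa/2$, Lemma 3.4 shows that (4) holds at the end. ∎

### A.2. Theorem 1

We use the following published facts.

**(F1)** The function $F=-H_S$ is a $\nu$-self-concordant barrier for $O_S$, because $\dim O_S\le\nu$ [17, 18]. At an interior point $m$, the infimum defining $H_S$ is attained at $\theta=\nabla F(m)$. The distribution $\pi$ on $O_S$ with density proportional to $e^{\langle\theta,z\rangle}$ has mean $m$ and covariance $\nabla^2F(m)^{-1}$.

**(F2)** For such a barrier, the unit ball of $\|\cdot\|_m$ around $m$ lies in $O_S$, the function $e^{-F/\nu}$ is concave, and $\langle\nabla F(m),z-m\rangle\le\nu$ on $O_S$. Also, $\langle\nabla F(z)-\nabla F(m),z-m\rangle\ge r^2/(1+r)$ for interior $z$, where $r=\|z-m\|_m$ [19, Chapter 4].

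**(F3)** A log-concave random variable with mean 0 and variance 1 has density at most 1 and is negative with probability at least $1/e$ [24, Lemmas 5.4 and 5.5].

Fix a round, so that (4) fails. Note that $\nu\ge4$ and $\alpha<1/3$.

**Step 1: the range of the potential.** Let $\mathcal B^\circ\subset\mathcal K$ be the copy of $\mathcal B$ from Lemma 3.4. Its projection to $S$ is a copy of $B_S$ scaled by $\kappa$. For each $S$, choose a point of $\mathcal B^\circ$ that projects to the centroid of this copy. Let $m^\circ\in\mathcal K$ be the average of these $M$ points.

Then $m_S^\circ$ is the centroid of a copy of $B_S$ inside $O_S$, scaled by $\kappa/M$. Jensen's inequality gives
$$
H_S(m_S^\circ)\ge-2w_S\ln(M/\kappa). \tag{6}
$$
By (5) and (6),
$$
\Phi(m^\circ)\ge e^{-1}\sum\nolimits_S|s_S(m_S^\circ)|^{1/2-\alpha}\ge\sqrt\varepsilon/e.
$$
In the other direction, $H_S\le0$ and $|s_S|\le4w_S$, so $\Phi\le2W$. Therefore
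$$
-3W\Lambda\le\max\nolimits_{\mathcal K}\Psi\le W\Lambda. \tag{7}
$$

Since $H_S\to-\infty$ at the boundary, a maximizer $m$ exists and each $m_S$ is interior. Moreover, $R_S(m_S)>0$, because the polynomial $s_S$ does not vanish identically on $B_S$.

**Step 2: optimality of $m$.** For $z\in\mathcal K$, put
$$
g_S=\langle\nabla H_S(m_S),z_S-m_S\rangle,\qquad
\Delta_S=\phi_S(m_S)\Big[(1-2\alpha)\Big(\frac{R_S(z_S)}{R_S(m_S)}-1\Big)+\frac{\alpha g_S}{\nu}\Big].
$$
By concavity of $R_S$, the derivative of $\phi_S$ at $m_S$ towards $z_S$ is at least $\Delta_S$. Maximality of $m$ thus gives
$$
\sum\nolimits_Sg_S+\frac{W}{\Phi(m)}\sum\nolimits_S\Delta_S\le0. \tag{8}
$$

By (F2), $g_S\ge-\nu$, and hence $\Delta_S\ge-\phi_S(m_S)$. So $\sum_Sg_S\le W\le M\nu$, and $1+g_S/\nu\le2M$ for every $S$. Concavity of $e^{H_S/\nu}$ gives
$$
e^{(H_S(z_S)-H_S(m_S))/\nu}\le1+g_S/\nu. \tag{9}
$$
Taking $z=m^\circ$ and using (6), we obtain $H_S(m_S)\ge-\nu\Lambda$. Consequently,
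$$
e^{-1}R_S(m_S)^{1-2\alpha}\le\phi_S(m_S)\le R_S(m_S)^{1-2\alpha}. \tag{10}
$$

**Step 3: the scale is determined locally.** Let $u_S=\max_{E_S}\sqrt{|s_S|}$. We claim that
$$
u_S/2\le R_S(m_S)\le10\nu u_S. \tag{11}
$$
The set $E_S$ lies in $O_S$ and is symmetric about $m_S$. Since $R_S$ is concave and nonnegative, the lower bound follows.

For the upper bound, take any $z_S\in O_S$, define $g_S$ as above, and put $r=\|z_S-m_S\|_{m_S}$. Applying (F2) at the midpoint of $m_S$ and $z_S$ gives
$$
\nu+\frac{g_S}2\ge\frac{(r/2)^2}{1+r/2}\ge\frac r2-1.
$$
Thus $z_S$ lies in the dilation of $E_S$ about $m_S$ by the factor $t=4(2\nu+2+g_S)\ge1$.

An affine function bounded in absolute value by $K$ on a centrally symmetric set is bounded by $tK$ on its $t$-dilation. Applying this to each argument of $s_S$ gives
$$
\sqrt{|s_S(z_S)|}\le4u_S(2\nu+2+g_S).
$$
The right-hand side is affine in $z_S$, so it also bounds $R_S$. Setting $z_S=m_S$ proves (11).

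**Step 4: the called states carry enough weight.** Let $\mathcal C$ be the set of states called in this round. It is nonempty by (5).

For $S\notin\mathcal C$, the slack is nonnegative on $E_S$. By bilinearity, its value at $m_S=(p,q)$ is the average of its values at any four points $(p\pm p',q\pm q')$. Hence $u_S^2\le4s_S(m_S)$. Now (5) gives
$$
\sum_{S\notin\mathcal C}u_S^2\le-4\sum_{S\in\mathcal C}s_S(m_S)\le4\sum_{S\in\mathcal C}u_S^2.
$$
Evaluate all functions at $m$. By (11), $\sum_SR_S^2\le(45\nu)^2\sum_{\mathcal C}R_S^2$. Subadditivity of $t\mapsto t^{1/2-\alpha}$ and Hölder's inequality yield
$$
\sum_{\mathcal C}R_S^{1-2\alpha}\ge\frac1{45\nu}\Big(\sum_SR_S^2\Big)^{1/2-\alpha}\ge\frac{\sum_SR_S^{1-2\alpha}}{45\nu M^{1/2+\alpha}}.
$$
Using (10) and $M^\alpha\le\sqrt e$, we conclude that
$$
\sum_{\mathcal C}\phi_S(m_S)\ge\frac{\Phi(m)}{210\,\nu\sqrt M}. \tag{12}
$$

**Step 5: the effect of a call.** Primes now denote objects after the round. Suppose that (4) still fails, and let $z$ maximize $\Psi'$ on $\mathcal K'\subset\mathcal K$. Clearly $H'_S\le H_S$ and $R'_S\le R_S$.

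For $S\in\mathcal C$, a cut excludes a point within distance $1/4$ of $m_S$. By (F1) and (F3), it removes $\pi$-mass at least $1/e-1/4>1/9$. Substituting $\theta=-\nabla H_S(m_S)$ in the definition of $H'_S$ gives, for every $S$,
$$
H'_S(z_S)\le H_S(m_S)+g_S-\tfrac19\mathbf 1[S\in\mathcal C]. \tag{13}
$$

Write $v=e^{(H'_S(z_S)-H_S(m_S))/(2\nu)}$ and $\gamma=\mathbf 1[S\in\mathcal C]/(9\nu)$. We claim that
$$
g_S/\nu-2(v-1)\ge\gamma/3. \tag{14}
$$
By (9), the left-hand side is at least $(v-1)^2$, which settles the case $v<1/2$. For $v\ge1/2$, we have $\ln v\ge(v-1)-(v-1)^2$, so (13) gives the additional lower bound $\gamma-2(v-1)^2$. Averaging the two bounds with weights $2/3$ and $1/3$ proves (14).

The weighted arithmetic–geometric mean inequality and (14) now give
$$
\phi'_S(z_S)\le\phi_S(m_S)\Big[(1-2\alpha)\frac{R_S(z_S)}{R_S(m_S)}+2\alpha v\Big]\le\phi_S(m_S)\Big(1-\frac{\alpha\gamma}3\Big)+\Delta_S. \tag{15}
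$$

**Step 6: summing up.** Sum (13) and (15) over $S$, and use $\ln t\le t-1$ together with (8) and (12). This gives
$$
\Psi'(z)\le\Psi(m)-\frac{|\mathcal C|}9-\frac{W}{6000\,\nu^2\Lambda\sqrt M}.
$$
By (7), these decreases total at most $4W\Lambda$ over all rounds but the last. Hence there are at most $36W\Lambda+M$ calls and $24000\,\nu^2\Lambda^2\sqrt M+1$ rounds. Since $\Lambda=O(\log(W/\varepsilon))$, Lemma 3.3 completes the proof. ∎

### A.3. Theorem 2

Let $N=\lfloor\log_{16}(1/(6Md\varepsilon))\rfloor$. The assumption on $\varepsilon$ gives $N=\Omega(\log(W/\varepsilon))$. For a string $\beta\in\{\pm1\}^N$, put $c_k=\sum_{j\le k}\beta_j4^{-j}$ and
$$
g_k(t)=\tfrac13 16^{-k}-4^{-k}\beta_k(t-c_{k-1}),\qquad e_k(t)=\tfrac13 16^{-k}+4^{-k}|t-c_{k-1}|.
$$
These functions have three properties:

1. We have $g_k(t)\le e_k(t)$, with equality for at least one choice of $\beta_k$.
2. We have $e_{k+1}\le e_k$, because $\frac1{48}+\frac14\le\frac13$.
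3. We have $g_k(c_N)<0$, because $\beta_k(c_N-c_{k-1})\ge\frac23 4^{-k}$.

**The game.** Draw an independent uniform string for each $(S,i)\in[M]\times[d]$. Chance picks $(S,i)$ uniformly, announces $S$, and tells $i$ only to player 1. He privately picks $\xi\in\{\pm1\}$, with mean $t_{S,i}$, and the trunk ends. Player 2 then names a pair $(i',k)$, and the payoff is $-\mathbf 1[i=i']\,g_{S,i,k}(\xi)$. Therefore
$$
f=-\frac1{Md}\sum_S\max_{i,k}g_{S,i,k}(t_{S,i}).
$$
By property 3, exploitability $\varepsilon$ forces $g_{S,i,k}(t_{S,i})<2Md\varepsilon\le\frac1316^{-k}$ for all $S,i,k$. In each string, this means $\beta_k=\operatorname{sign}(t-c_{k-1})$. A successful output thus determines all $MdN$ bits.

**The calls.** Let the value function use player 2's best reply, with ties broken by smaller $k$ and then by smaller $i$.

To answer a call, compare the functions $g_{S,i,k}$ whose bits have been revealed and, for each $i$, the function $e_{S,i,k}$ of its first unrevealed bit. Use the same tie rule. If some $g$ wins, it is the best reply by properties 1 and 2. Otherwise, reveal the winner's bit and repeat. Each revealed bit ends this process with probability at least $1/2$, so a call reveals at most two bits in expectation.

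If any bit stays hidden, the algorithm succeeds with probability at most $1/2$. It must therefore reveal all bits with probability at least $1/3$. This takes at least $MdN/6$ calls in expectation. ∎

### A.4. Theorem 3

**Names.** Let $D=3c$ and let $\rho$ be a large prime. A *name* is the graph in $\mathbb F_\rho^2$ of a polynomial of degree at most $D$. There are $\rho^{D+1}$ names. Each has $\rho$ points, and two names share at most $D$ points.

Give each name $n$ a codeword $\chi(n)\in\{\pm1\}^r$, where $r=O(D\log\rho)$, so that distinct codewords have inner product at most $r/2$. Hoeffding's inequality and a union bound show that such codewords exist.

There are $L=2\lfloor\rho/(248D)\rfloor$ *levels*. Player 1 owns the odd levels and player 2 the even ones. The name $n_1$ is public. The secrets $n_2,\dots,n_L$ are independent uniform names, which will appear only below the trunk.

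**Leaf public states.** There is one state $(j,P)$ for each $2\le j\le L$ and $P\in\mathbb F_\rho^2$. Thus $M=(L-1)\rho^2\le\rho^3$ and $L=\Omega(M^{1/3})$.

In each state, each player has a private *type* $(i,\xi)\in[r]\times\{\pm1\}$, so the width is $4r$. The owner of level $j$ is the *bettor*, with type $(i,\xi)$. The other player is the *holder*, with type $(i',\xi')$. The bettor either passes and scores $-3$, or bets and scores
$$
16\big(\xi'\chi(n_{j-1})_{i'}-1\big)+2\xi\chi(n_j)_i-1\ \in[-35,1].
$$
He receives his score divided by $\rho$.

**The trunk.** A player can face three kinds of decision, and is told only which decision he faces.

- At a level he owns, he picks a pair of names $(n^-,n)$.
- At a state, he quits or stays. If he stays, he is given an index $i$ and picks a sign $\xi$. This fixes his type.
- At an *audit*, he picks a sign $\zeta$. There is one audit for each state and each possible type of his opponent.

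Let $\tau(n)$ be the indicator vector of the types $(i,\chi(n)_i)$. A pair $(n^-,n)$ chosen at level $j$ *prescribes* to its owner the range $\mathbf 1[P\in n^-]\tau(n)$ at $(j,P)$ and the range $\mathbf 1[P\in n]\tau(n)$ at $(j+1,P)$. A randomized choice prescribes the expectations of these ranges.

Chance starts by selecting uniformly among $Z=1+M(1+8r)$ scenarios, padded with dummy moves so that timing reveals nothing.

- In one scenario, player 1 faces level 1 and receives $\mathbf 1[n=n_1]$.
- Each state has a scenario in which both players face that state, with independent uniform indices. If either quits, the payoff is 0. Otherwise the scenario is announced and the trunk ends.
- Each audit has two scenarios, and the auditor picks $\zeta$ in both. In the first, the opponent faces the state, with the index of the audited type. The auditor receives $35\zeta/\rho$ if the opponent takes that type. In the second, the opponent faces the corresponding level. The auditor pays $35\zeta/\rho$ times the range entry prescribed for that type.

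**A good strategy reveals $n_L$.** Let $z_j$ be the probability that $n=n_j$ at level $j$. Let $\Gamma_j$ be $1/\rho$ times the sum, over the scenarios of the states $(j,P)$, of the bettor's optimal expected score. Then
$$
Zf=z_1+\sum_{j=2}^L(-1)^{j+1}\Gamma_j+\text{audit terms}.
$$

Call a player *truthful* if he picks $(n_{j-1},n_j)$ at each of his levels (with $n_0$ arbitrary), uses the prescribed ranges, and best-responds in his audits. Auditing a truthful player is worth zero. His own audits gain $35/\rho$ times the $\ell_1$ distance between the opponent's actual and prescribed ranges. This covers any resulting change in the $\Gamma_j$, since scores are bounded by 35 in absolute value. To bound a truthful player's payoff, we may therefore assume that all ranges are as prescribed.

Suppose the bettor at level $j$ is truthful. He is present exactly at the points of $n_{j-1}$. Betting there scores 1 against $\tau(n_{j-1})$. It scores at least $-31$ against any other name, and such a name is present at no more than $D$ of these points. Hence
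$$
\Gamma_j\ge z_{j-1}-31D/\rho. \tag{16}
$$

Suppose instead that the holder is truthful. Then betting is always optimal. Under $\tau(n)$, it scores $2\langle\chi(n),\chi(n_j)\rangle/r-1$, which equals 1 if $n=n_j$ and is at most 0 otherwise. Hence
$$
\Gamma_j\le z_j. \tag{17}
$$

These bounds telescope, and $(L/2)\cdot31D/\rho\le1/8$. A truthful player 2 ensures $Zf\le1/8$. A truthful player 1 ensures $Zf\ge7/8-z_L$. Any profile with $z_L\le1/2$ thus has exploitability at least $1/(8Z)$, which exceeds $M^{-2}$ for large $\rho$.

**Calls reveal one secret per round.** A holder's range $y$ satisfies $y(i,+)+y(i,-)=\mu$ for every $i$, where $\mu$ is his probability of staying. Say that a call *tries* the name $n$ if
$$
\frac1r\sum_{i,\xi}y(i,\xi)\,\xi\,\chi(n)_i>\frac34\mu .
$$
For two distinct names, the left-hand sides sum to at most $\mu\|\chi(n)+\chi(n')\|_1/r\le3\mu/2$. So a call tries at most one name.

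If a call at level $j$ does not try $n_{j-1}$, passing is optimal for every type. In that case, let the value function return the values of passing, which do not depend on the secrets. Otherwise, its answer depends only on the call, $n_{j-1}$ and $n_j$.

Consider an algorithm with at most $M^c\le\rho^D$ calls and at most $L-2$ rounds. Compare it with a simulated run, truncated at the same limits, in which every call of round $k$ at a level $j\ge k+2$ receives the passing answer.

In the simulation, the calls of round $k$ depend only on $n_1,\dots,n_k$ and the algorithm's coins. Each call at a level $j\ge k+2$ therefore tries $n_{j-1}$ with probability at most $\rho^{-D-1}$. So the two runs coincide except with probability $1/\rho$.

The simulated output is independent of $n_L$, and hence has $z_L>1/2$ with probability at most $\rho^{-D-1}$. The algorithm therefore succeeds with probability at most $2/\rho<2/3$. ∎
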